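# Conservation of Fibers Doubles the Resolving Power of Tensor Models: Minimax Rates for Integral Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical tractography usually extracts fiber directions from a diffusion tensor at each location and then integrates them. We study what is gained from the fact that fibers do not end inside white matter. Our model has $R$ angularly separated bundles of Hölder smoothness $s\ge2$ that cross a transversally periodic slab in three dimensions. Their fluxes are known on the entry face, and their tensor of even order $M$ is observed with noise at $n$ random locations. Without conservation, a fiber can be estimated with uniform consistency if and only if $R\le M/2$. For divergence-free bundles we prove that this is possible if and only if $R\le M$. The minimax rate is $n^{-s/(2s+2)}$ for $R\le M/2$ and $n^{-s/(2s+3)}$ for $M/2<R\le M$. In particular, ordinary second order tensors suffice to trace two crossing bundles. For that case we also derive an explicit tracking equation, and show that a seed at which the traced bundle is alone identifies the fiber without entry data.

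## 1 Introduction

Diffusion MRI records the orientation of axonal fibers through a symmetric tensor at each location of the brain. Diffusion tensor imaging (DTI) uses tensors of order two and needs six gradient directions. Where two bundles cross, such a tensor has a continuum of decompositions into two rank-one terms, so it does not reveal the two directions. This is a principal motivation for high angular resolution diffusion imaging (HARDI), which uses higher orders and longer scans.

The ambiguity, however, concerns one location at a time. We ask how many bundles the whole tensor field resolves, and how accurately.

### 1.1 Review of integral curve estimation

Koltchinskii, Sakhanenko and Cai (2007) modeled a fiber as an integral curve of a noisy vector field. Their estimator has rate $n^{-2/(d+3)}$ in dimension $d$. Sakhanenko (2011) proved its global optimality, and Sakhanenko (2015) studied faster rates. Carmichael and Sakhanenko (2015) extended the method to HARDI. Banerjee (2020), our starting point, established local and global minimax lower bounds in that model and proposed comparing imaging protocols through such bounds. Recent work treats active designs on manifolds (Chang, Hu and Mostajeran, 2026) and joint inference for several curves (Oh and Sakhanenko, 2026).

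In all these works the direction at a point is observed directly or is a regular function of the tensor at that point. Banerjee (2020), for example, assumes rank $R\le(M+2)/2$ and a nondegeneracy condition on successive rank-one approximations. Here the fibers follow the vectors that generate the tensor, and the tensor at a point need not determine them.

### 1.2 Conservation of fibers

A bundle with density $\lambda$ and unit direction $v$ neither gains nor loses fibers when $\operatorname{div}(\lambda v)=0$. This principle is known in imaging. The closest earlier work is that of Reisert, Kellner, Skibbe and Kiselev (2013), who use a conservation equation to infer absolute densities from orientation distributions. Reisert and Kiselev (2011) use fiber continuity as a prior. Peled and Westin (2005) use the plane of two crossing tracts to simplify a two-tensor fit.

We use conservation to recover the directions themselves. It turns derivatives of the tensor into transport equations along the fibers, and this doubles the number of bundles that can be traced. For $s=2$, two crossing bundles are traced at rate $n^{-2/7}$ from DTI, against the familiar $n^{-1/3}$ from tensors of order four or more. To our knowledge the threshold $R=M$, the rate for $M/2<R\le M$ and the tracking equation are new.

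Section 2 states the results and constructs the subclasses behind the lower bounds. Section 3 discusses them, and Section 4 contains the proofs.

### 1.3 Notations

Let $\mathbb T^2=\mathbb R^2/\mathbb Z^2$ and $G=[0,1]\times\mathbb T^2$, with points $x=(x_1,x_2,x_3)=(t,y)$. We write $\langle f,g\rangle=\int_Gf\cdot g$ and $\|\cdot\|_m$ for $L^m$ norms. The space $C^s$ consists of functions whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$.

A *form* is a homogeneous polynomial in $\zeta\in\mathbb R^3$. Symmetric tensors of order $M$ are identified with linear functionals on forms of degree $M$ through $v^{\otimes M}[P]=P(v)$. Planes of directions pass through the origin. Positive constants $c,C$, and those implied by $O(\cdot)$ and $\lesssim$, depend only on the fixed parameters of the model.

## 2 Assumptions and main results

### 2.1 Assumptions

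Fix an even $M\ge2$, an integer $R\ge1$, and numbers $s\ge2$, $L\ge1$. Bundle $r$ is described by its flux $V_r=\lambda_rv_r:G\to\mathbb R^3$, where $|v_r|=1$. The tensor field of $V=(V_1,\dots,V_R)$ is

$$
D_V=\sum_{r=1}^R\lambda_rv_r^{\otimes M}=\sum_{r=1}^RF(V_r),\qquad F(\zeta)=|\zeta|^{1-M}\zeta^{\otimes M}.
$$

**(A1)** For all $r\ne j$, we have $\|V_r\|_{C^s}\le L$, $V_r\cdot e_1\ge1/L$ and $|v_r\times v_j|\ge1/L$ on $G$.

**(A2)** Fibers are conserved: $\operatorname{div}V_r=0$ for every $r$.

**(A3)** We observe $(X_i,Y_i)$, $i=1,\dots,n$, with
$$
Y_i=B\underline D_V(X_i)+\Sigma^{1/2}(X_i)\xi_i .
$$
Here $\underline D$ lists the $(M+1)(M+2)/2$ distinct entries of $D$, and $B$ is known and has full column rank. The $X_i$ are uniform on $G$, the $\xi_i$ are standard normal vectors, and all are independent. The eigenvalues of the fixed matrix field $\Sigma$ are bounded away from zero and infinity.

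**(A4)** The entry fluxes $V(0,\cdot)$ are available to the statistician.

Let $\mathcal V$ be the class defined by (A1) and (A2). The first result says that the tensor field and the entry fluxes determine all bundles stably.

**Theorem 1.** *If $R\le M$, then for all $V,W\in\mathcal V$,*
$$
\|V-W\|_\infty\le C\big(\|D_V-D_W\|_{C^1}+\|V(0,\cdot)-W(0,\cdot)\|_\infty\big).
$$

The target of estimation is the fiber of the first bundle from the origin, parametrized by $t$ and lifted to $[0,1]\times\mathbb R^2$:
$$
\gamma_V'(t)=U\big(V_1(\gamma_V(t))\big),\qquad\gamma_V(0)=0,\qquad U(\zeta)=\zeta/\zeta_1 .
$$
For $1\le p\le\infty$ define
$$
\mathcal R_n=\inf_{\hat\gamma}\sup_{V\in\mathcal V}\mathbb E_V\|\hat\gamma-\gamma_V\|_{L^p[0,1]},
$$
where $\hat\gamma$ may use the data and the entry fluxes.

**Theorem 2.** *Assume (A1)–(A4), with $L\ge L_0(M,R,s)$. For every $1\le p\le\infty$, as $n\to\infty$,*
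$$
\mathcal R_n\asymp
\begin{cases}
n^{-s/(2s+2)},&R\le M/2,\\
n^{-s/(2s+3)},&M/2<R\le M,\\
1,&R>M.
\end{cases}
$$
*The first two upper bounds persist if the entry fluxes are known only up to a uniform error equal to the stated rate. If (A2) is removed from the class, the first line is unchanged, and $\mathcal R_n\asymp1$ for every $R>M/2$.*

For DTI we can also allow the crossing bundle to be absent from parts of space. A *two-bundle system* on $\mathbb R^3$ consists of unit fields $v_1,v_2$ and densities $\lambda_1,\lambda_2\ge0$, all with $C^1$ norm at most $L$, such that $|v_1\times v_2|\ge1/L$ and $\operatorname{div}(\lambda_rv_r)=0$. Its tensor is $D=\lambda_1v_1v_1^T+\lambda_2v_2v_2^T$.

**Theorem 3.**

*(a) Where $\lambda_1\lambda_2>0$, let $\nu$ be a local $C^1$ unit field spanning $\ker D$, and let $\sigma$ be the product of the nonzero eigenvalues of $D$. Every unit speed fiber of either bundle satisfies there*
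$$
\gamma''=\frac{\mathbf n^TD\operatorname{div}D}{\sigma}\,\mathbf n-\big(\gamma'\cdot(\nabla\nu)\gamma'\big)\nu,\qquad\mathbf n=\nu\times\gamma'. \tag{2.1}
$$

*(b) Take two such systems, the second marked by tildes. Let $\gamma,\tilde\gamma:[0,1]\to\mathbb R^3$ be the integral curves of $v_1,\tilde v_1$ from a point $x_0$ with $\lambda_1(x_0)\ge1/L$. Then*
$$
\|\gamma-\tilde\gamma\|_\infty\le C\big(\|D-\tilde D\|_{C^1}+|v_1(x_0)-\tilde v_1(x_0)|\big).
$$
*The last term may be omitted if $\lambda_2(x_0)=\tilde\lambda_2(x_0)=0$ and $v_1(x_0)\cdot\tilde v_1(x_0)\ge0$.*

### 2.2 Parametric subclass of tensors

The lower bounds use four pairs $V^\theta$, $\theta\in\{0,1\}$. Let $h>0$ be small. Put $k=M/2+1$ and, for $r\le k$,
$$
\vartheta_r=\Big(r-\frac{k+1}2\Big)\frac\pi k,\qquad
f(\vartheta)=(\cos\vartheta,\sin\vartheta,0),\qquad\mathbf n_r=f'(\vartheta_r).
$$
Bundles that are not specified are distinct constant unit fields with positive first and third coordinates.

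**(P1)** Take $\phi\in C_c^\infty(\mathbb R^2)$ equal to its second argument near $0$, and set
$$
V_1^\theta=e_1+\theta h^{s+1}t^2\,(0,\partial_3,-\partial_2)[\phi(y/h)].
$$

**(P2)** For $R\ge k$, take $\varphi\in C_c^\infty(\mathbb R)$ with $\varphi(0)=0$ and $\varphi'(0)=1$. With $\psi=h^{s+1}t^2\varphi(x_3/h)$, set
$$
V_r^\theta=f(\vartheta_r)+\theta\big(\partial_3\psi\,\mathbf n_r-(\mathbf n_r\cdot\nabla\psi)e_3\big),\qquad r\le k.
$$

**(P3)** For $R>M$, set $V_r^\theta=\big(1,\cos(\theta t+2\pi r/R),\sin(\theta t+2\pi r/R)\big)$ for all $r$.

**(P4)** For $R\ge k$, set $V_r^\theta=f(\vartheta_r+\theta\pi t/(4k))$ for $r\le k$.

**Lemma 1.** *For $L\ge L_0$ and small $h$, all four pairs satisfy (A1), and (P1)–(P3) satisfy (A2). The members of each pair have equal entry fluxes, and the following bounds hold.*

| Pair | $\Vert D_{V^1}-D_{V^0}\Vert_2^2$ | $\Vert\gamma_{V^1}-\gamma_{V^0}\Vert_{L^1[0,1]}$ |
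|---|---|---|
| (P1) | $\le Ch^{2s+2}$ | $\ge ch^s$ |
| (P2) | $\le Ch^{2s+3}$ | $\ge ch^s$ |
| (P3), (P4) | $0$ | $\ge c$ |

## 3 Remarks and Discussion

Theorem 2 compares protocols at the level of rates. Tracing $R$ bundles requires order $M\ge2R$ without conservation and $M\ge R$ with it. Under (A3), the least number of gradient directions falls from 15 to 6 for two bundles, and from 45 to 15 for four. These are worst-case thresholds. Directions in general position may be identifiable pointwise at higher ranks.

The slower rate comes from thin sheets. In (P2), coplanar bundles rotate by an angle $h^s$ inside a layer of thickness $h$. The rotation is invisible in the tensor, but conservation forces a visible flux of size $h^{s+1}$ across the layer. The upper bound shows that no configuration is harder.

Equation (2.1) replaces the rule of following the principal eigenvector. Its coefficients depend on $D$ alone. An unknown isotropic term $\mu(x)I$ added to $D$ does not affect identification, since $\mu$ is then the smallest eigenvalue.

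The sharp rates require every bundle to be present throughout the slab. We do not claim a sharp rate under the vanishing densities of Theorem 3. Our estimator uses $R,s,L$ and projections onto $\mathcal V$, and we do not address its computation.

## 4 Proofs

### 4.1 Constructed parametric subclass

*Proof of Lemma 1.* The perturbations in (P1) and (P2) are divergence-free, bounded in $C^s$, of size $O(h^s)$, and zero at $t=0$. The fields in (P3) depend only on $t$ and have constant first coordinate. The directions in (P4) keep their mutual angles and stay away from $e_1^\perp$. This gives the assertions on (A1), (A2) and the entry fluxes.

In (P1), the tensors differ by $O(h^s)$ on a set of volume $O(h^2)$. Since $h^s=o(h)$, the perturbed fiber is $(t,h^st^3/3,0)$.

For a form $P$ of degree $M$, the function $P(f(\vartheta))$ is a trigonometric polynomial in $2\vartheta$ of degree less than $k$. Hence $\sum_{r\le k}f(\vartheta_r+\alpha)^{\otimes M}$ does not depend on $\alpha$. Thus the tensors in (P4) agree, and differentiation gives $\sum_rF'(f(\vartheta_r))\mathbf n_r=0$.

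By Taylor's formula, the tensors in (P2) therefore differ by $O(h^{s+1}+h^{2s})=O(h^{s+1})$, on a set of volume $O(h)$. On $\{x_3=0\}$ we have $V_1^1=f(\vartheta_1)+h^st^2\mathbf n_1$. The fiber stays in this plane, and its slope increases by at least $ch^st^2$.

In (P3), $P(1,\cos\alpha,\sin\alpha)$ has degree at most $M<R$ in $\alpha$, so its sum over $R$ equally spaced angles is constant. In (P3) and (P4) the two fibers are distinct and do not depend on $h$. ∎

### 4.2 Main Lemmas

Assume $R\le M$ throughout this subsection. Let $\Omega$ be the compact set of $R$-tuples $w$ of unit vectors with $|w_r\times w_j|\ge1/L$ for $r\ne j$. For $w\in\Omega$ and $a\in(\mathbb R^3)^R$ put
$$
\Pi_r=I-w_rw_r^T,\qquad S=\sum_rw_rw_r^T,\qquad\mathcal L_wa=\sum_rF'(w_r)a_r .
$$
Writing $a_r=\mu_rw_r+b_r$ with $b_r=\Pi_ra_r$, we have
$$
(\mathcal L_wa)[P]=\sum_r\big(\mu_rP(w_r)+b_r\cdot\nabla P(w_r)\big). \tag{4.1}
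$$

We use two interpolation facts. First, forms of degree $j$, in two or three variables, take arbitrary values at any $j+1$ pairwise nonparallel vectors. This follows by taking products of linear factors. Second, a zero-dimensional subscheme of the complex projective plane of degree at most $2M+1$ imposes independent conditions on forms of degree $M$, unless some line meets it in degree at least $M+2$. This is Lemma 34 of Bernardi, Gimigliano and Idà (2011).

**Lemma 2.** *Let $w\in\Omega$.*

*(a) If no plane contains more than $M/2$ of the $w_r$, then $\mathcal L_w$ is injective.*

*(b) The map $a\mapsto(\mathcal L_wa,Sb_2,\dots,Sb_R)$ is always injective.*

*Proof.* (a) Suppose $\mathcal L_wa=0$. Consider the scheme consisting of the points $[w_r]$, each doubled in the direction $b_r$ when $b_r\ne0$. Its degree is at most $2M$, and each line meets it in degree at most $M$. The values $P(w_r)$, together with $b_r\cdot\nabla P(w_r)$ for $b_r\ne0$, can therefore be prescribed freely. By (4.1), $a=0$.

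(b) Let $a$ be in the kernel. We first show that $b_r=0$ for $r\ge2$. If the $w_r$ span $\mathbb R^3$, then $S$ is invertible and this is immediate. If they span a plane $\nu^\perp$, these $b_r$ are parallel to $\nu$. Taking $P=(\nu\cdot\zeta)p$ with $\deg p=M-1$ gives $\sum_r(\nu\cdot b_r)p(w_r)=0$, so again they vanish.

Next take $P=(b_1\cdot\zeta)p$ with $p(w_r)=\delta_{r1}$. This gives $|b_1|^2=0$. Interpolation then gives $\mu_r=0$ for every $r$. ∎

Taking the Moore–Penrose inverse, we obtain linear maps $\Lambda_r$, smooth in $w$, such that
$$
a=\Lambda_0\mathcal L_wa+\sum_{r\ge2}\Lambda_rS\Pi_ra_r. \tag{4.2}
$$
When $R\le M/2$, part (a) lets us take $\Lambda_r=0$ for $r\ge2$, and we do so.

The next lemma is where conservation enters. For $3\times3$ matrices $A=(A_1,\dots,A_R)$, let $\mathcal L_wA$ denote the triple of tensors $\mathcal L_w(A_1e_i,\dots,A_Re_i)$, $i=1,2,3$.

**Lemma 3.** *For all $w\in\Omega$ and all trace-free $A_1,\dots,A_R$,*
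$$
\sum_r|S\Pi_rA_rw_r|\le C|\mathcal L_wA|. \tag{4.3}
$$

*Proof.* Put $c_r=\Pi_rA_rw_r$, $\mathbf c=(c_1,\dots,c_R)$ and $\eta=|\mathcal L_wA|$. For a form $q$ of degree $M-1$, apply the $i$-th tensor of $\mathcal L_wA$ to $\zeta_iq$ and sum over $i$. By (4.1), the result is
$$
\sum_r\big(w_r\cdot A_rw_r+\operatorname{tr}(\Pi_rA_r)\big)q(w_r)+\sum_rc_r\cdot\nabla q(w_r).
$$
The bracket equals $\operatorname{tr}A_r=0$. Hence
$$
\mathcal C[q]:=\sum_rc_r\cdot\nabla q(w_r)\quad\text{satisfies}\quad|\mathcal C[q]|\le C\eta|q|. \tag{4.4}
$$

By compactness it suffices to prove (4.3) near each $w^0\in\Omega$. Let $k_0$ be the largest number of coplanar vectors in $w^0$.

Given a unit vector $\nu$, write $\ell=\nu\cdot\zeta$, and call a form *planar* if it is constant in the direction $\nu$. The operator $\partial_\vartheta=(\nu\times\zeta)\cdot\nabla$ is invertible on planar forms of degree $M-1$, because its eigenvalues are odd multiples of $\sqrt{-1}$.

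*Case 1: $k_0\le M/2$.* By Lemma 2(a), $|A|\le C\eta$ near $w^0$.

*Case 2: $M/2<k_0\le M-1$.* We show that $\mathbf c\mapsto\mathcal C$ is injective on $\bigoplus_rw_r^\perp$ at $w=w^0$. Injectivity is an open condition, so (4.4) then gives $|\mathbf c|\le C\eta$ nearby.

Suppose $\mathcal C=0$, and let $\nu^\perp$ contain $k_0$ of the vectors. At most $M/2-1$ lie outside it. For one of these, $w_r$, take
$$
q=\ell^2\,(c_r\cdot\zeta)\prod_j\ell_j^2 .
$$
Here $j$ runs over the other outside vectors, and the linear form $\ell_j$ vanishes at $w_j$ but not at $w_r$. The degree is at most $M-1$, and we raise it to $M-1$ with powers of $w_r\cdot\zeta$. Then $\mathcal C[q]$ is a nonzero multiple of $|c_r|^2$, so $c_r=0$.

The forms $q=\ell p$ with $\deg p=M-2$ now give $\nu\cdot c_r=0$ for the remaining $k_0\le M-1$ indices. Thus $c_r=\alpha_r\,\nu\times w_r$, and $\sum_r\alpha_r\partial_\vartheta q(w_r)=0$ for every planar $q$. Hence $\alpha=0$.

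*Case 3: $k_0=R=M$.* The map $\mathbf c\mapsto\mathcal C$ now has a kernel at $w^0$, and we must control its degeneration.

For $w$ near $w^0$, let $\nu$ be a unit eigenvector of $S$ for its smallest eigenvalue $\varepsilon^2$. Put $\omega_r=\nu\cdot w_r$, so that $|\omega|=\varepsilon$ is small. The projections $\bar w_r=w_r-\omega_r\nu$ are uniformly nonparallel, so all interpolation constants below are uniform. Since $c_r\perp w_r$, the component of $c_r$ along $\bar w_r$ is $O(\varepsilon|\mathbf c|)$. Therefore
$$
c_r=\alpha_r\,\nu\times w_r+\beta_r\nu+O(\varepsilon|\mathbf c|),\qquad\beta_r=\nu\cdot c_r .
$$
Planar forms in (4.4) give $|\alpha|\lesssim\eta+\varepsilon|\mathbf c|$. Since $S\nu=\varepsilon^2\nu$, we obtain $|Sc_r|\lesssim\eta+\varepsilon|\mathbf c|$. It remains to prove
$$
\varepsilon|\mathbf c|\lesssim\eta. \tag{4.5}
$$
We may assume $\varepsilon>0$, which forces $M\ge4$.

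For $j\le M-1$, let $\mathcal P_j\subset\mathbb R^M$ be the space of vectors $(p(w_r))_r$ with $p$ planar of degree $j$. It has dimension $j+1$. Let $\rho$ be a unit normal to $\mathcal P_{M-2}$. Any $M-1$ coordinates can be prescribed in $\mathcal P_{M-2}$, so every $|\rho_r|$ is bounded below. The forms $q=\ell p$ in (4.4) give, for some real $b$,
$$
\beta=b\rho+O(\eta+\varepsilon|\mathbf c|),\qquad\text{and hence}\qquad|\mathbf c|\lesssim|b|+\eta. \tag{4.6}
$$

The vectors $(\rho_rp(w_r))_r$, with $p$ planar of degree $M-3$, form a space of dimension $M-2$ orthogonal to $\mathcal P_1$. This space is therefore $\mathcal P_1^\perp$. It contains $\omega$, because
$$
\sum_r\omega_r(e\cdot w_r)=e\cdot S\nu=0\qquad\text{for all }e\perp\nu .
$$
So there is a planar $p$ of degree $M-3$ with $|p|\le C$ and $\rho_rp(w_r)=\omega_r/\varepsilon$. By (4.6),
$$
\mathcal C[\ell^2p]=2\sum_r\omega_r\beta_rp(w_r)+O(\varepsilon^2|\mathbf c|)=2b\varepsilon+O(\varepsilon\eta+\varepsilon^2|\mathbf c|).
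$$
Together with (4.4) and (4.6), this gives $\varepsilon|\mathbf c|\lesssim\eta+\varepsilon^2|\mathbf c|$. For small $\varepsilon$, (4.5) follows. ∎

We now pass to fields. For $V,W\in\mathcal V$ write
$$
a=V-W,\quad\Delta=D_V-D_W,\quad w_r=W_r/|W_r|,\quad u_r=U(W_r),\quad E=\mathcal L_wa,\quad z_r=S\Pi_ra_r .
$$
The segment from $W_r$ to $V_r$ lies in $\{\zeta_1\ge1/L\}$, where $F$ is smooth. Thus $Q=\Delta-E$ satisfies
$$
|Q|\lesssim|a|^2,\qquad|\nabla Q|\lesssim|a|(|a|+|\nabla a|),\qquad\|Q\|_{C^1}\lesssim\|a\|_\infty^{2-1/s}. \tag{4.7}
$$
The last bound uses the interpolation inequality $\|a\|_{C^1}\lesssim\|a\|_\infty^{1-1/s}\|a\|_{C^s}^{1/s}$.

Fix $\mathsf k\in C_c^\infty((0,1)^3)$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. For $h<1/2$ and $x=(t,y)$, set $\mathsf k_x(x')=h^{-3}\mathsf k(\pm(x'-x)/h)$. We use the plus sign when $t\le1/2$ and the minus sign otherwise. Then
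$$
\langle\mathsf k_x,a\rangle=a(x)+O(h^s),\qquad-\langle\nabla\mathsf k_x,a\rangle=\nabla a(x)+O(h^{s-1}). \tag{4.8}
$$

Put $d_*=2$ if $R\le M/2$, and $d_*=3$ otherwise. The following lemma converts averages of the unknown fluxes into averages of the observable tensor.

**Lemma 4.** *Let $W\in\mathcal V$ and $0<h\le c$. There is a linear map $K\mapsto\Gamma_K$ from $C^1(G,\mathbb R^{3R})$ to bounded tensor fields, depending only on $W$ and $h$, with the following properties.*

*(a) For every $V\in\mathcal V$,*
$$
|\langle K,a\rangle-\langle\Gamma_K,\Delta\rangle|\lesssim\|K\|_1\big(h^s+\|a\|_\infty^{2-1/s}+\|a(0,\cdot)\|_\infty\big).
$$

*(b) Let $\bar\gamma$ be an integral curve of $u_1$, parametrized by $t$, and let $I\subset[0,1]$ be an interval with $|I|\ge h$. If $K$ is supported within $2h$ of $\bar\gamma(I)$ and $|K|+h|\nabla K|\lesssim h^{-2}$, then*
$$
\|\Gamma_K\|_m^m\lesssim|I|\,h^{4-d_*-2m},\qquad m=2,4.
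$$

*Proof.* If $R\le M/2$, take $\Gamma_K=\Lambda_0^TK$. Both claims follow from (4.2) and (4.7), since the support in (b) has volume $O(h^2|I|)$. Now suppose $R>M/2$. Below, $r$ ranges over $2,\dots,R$.

*Step 1: transport equations.* By Lemma 3, for each $w\in\Omega$ there is a linear map $N_r^w$ of norm at most $C$ such that
$$
S\Pi_rA_rw_r=N_r^w\mathcal L_wA\qquad\text{for all trace-free }A .
$$
This map need not be continuous in $w$, so we freeze it at scale $h$.

Take a smooth partition of unity $\{\chi_j\}$ on $G$ with bounded overlap, supports of diameter at most $h$, and $|\nabla\chi_j|\lesssim1/h$. Choose $x^j\in\operatorname{supp}\chi_j$ and set
$$
N_r(x)=\frac1{w_r(x)\cdot e_1}\sum_j\chi_j(x)N_r^{w(x^j)} .
$$
By (A2), $A=\nabla a(x)$ is trace-free. Also $|w(x)-w(x^j)|\lesssim h$ on $\operatorname{supp}\chi_j$. The product rule therefore gives
$$
\mathcal X_rz_r:=u_r\cdot\nabla z_r+(\operatorname{div}u_r)z_r=N_r\nabla E+H_ra+hH_r'\nabla a .
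$$
The coefficients depend only on $W$ and $h$, and $|N_r|+h|\nabla N_r|+|H_r|+|H_r'|\le C$.

Define $\mathcal J_ra(x)=H_r(x)\langle\mathsf k_x,a\rangle-hH_r'(x)\langle\nabla\mathsf k_x,a\rangle$. By (4.8),
$$
\mathcal X_rz_r=N_r\nabla E+\mathcal J_ra+O(h^s). \tag{4.9}
$$
The kernel $J_r(x,x')$ of $\mathcal J_r$ vanishes for $|x-x'|>2h$, and $|J_r|+h|\nabla_{x'}J_r|\lesssim h^{-3}$. Schur's test gives, for $m=1,2,4$,
$$
\|\mathcal J_r^*g\|_m+h\|\nabla\mathcal J_r^*g\|_m\lesssim\|g\|_m. \tag{4.10}
$$

*Step 2: the adjoint system.* Let $\Phi^r_{t'}(x)$ be the point with first coordinate $t'$ on the integral curve of $u_r$ through $x=(t,y)$. Put
$$
\mathcal T_rf(x)=\int_t^1f(\Phi^r_{t'}(x))\,dt' .
$$
Then $-u_r\cdot\nabla\mathcal T_rf=f$, and $\mathcal T_rf$ vanishes at $t=1$. Integration by parts gives
$$
\langle f,z_r\rangle=\langle\mathcal T_rf,\mathcal X_rz_r\rangle+\int_{\{t=0\}}\mathcal T_rf\cdot z_r. \tag{4.11}
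$$
The flow maps between slices and their inverses have bounded derivatives. Hence $\mathcal T_r$ is bounded on $W^{1,m}$, and from $L^1(G)$ to $L^1(\{t=0\})$. By Young's inequality in $t$,
$$
\|e^{\tau t}\mathcal T_rf\|_m\le C\tau^{-1}\|e^{\tau t}f\|_m,\qquad\tau>0 .
$$

Consider the linear system
$$
g_r=\mathcal T_r(\Lambda_r^T\tilde K),\qquad\tilde K=K+\sum_{j\ge2}\mathcal J_j^*g_j. \tag{4.12}
$$
In the weighted norm, $\mathcal J_j^*$ has norm at most $Ce^{2\tau h}$. Fix $\tau$ large and let $h\le1/\tau$. Then the Neumann series for (4.12) converges in $L^m$ for $m=1,2,4$. With $g_r^0=\mathcal T_r(\Lambda_r^TK)$, it yields the first bound below, and (4.10) yields the second:
$$
\|g\|_m\lesssim\|g^0\|_m,\qquad\|\nabla g\|_m\lesssim\|\nabla g^0\|_m+h^{-1}\|g^0\|_m. \tag{4.13}
$$
Both $\tilde K$ and $g$ are $C^1$, and
$$
\|\tilde K\|_1+\|g\|_1+\|g(0,\cdot)\|_1\lesssim\|K\|_1. \tag{4.14}
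$$
Define
$$
\Gamma_K=\Lambda_0^T\tilde K-\sum_r\operatorname{div}(N_r^Tg_r).
$$

*Step 3: proof of (a).* Expand $\langle\tilde K,a\rangle$ using (4.2), then (4.11), then (4.9). The terms $\langle\mathcal J_r^*g_r,a\rangle$ occur on both sides and cancel. By (4.14),
$$
\langle K,a\rangle=\langle\Lambda_0^T\tilde K,E\rangle+\sum_r\langle g_r,N_r\nabla E\rangle+O\big(\|K\|_1(h^s+\|a(0,\cdot)\|_\infty)\big).
$$
Replacing $E$ by $\Delta$ costs $O(\|K\|_1\|Q\|_{C^1})$. Integrating by parts then produces $\langle\Gamma_K,\Delta\rangle$ and a boundary term at $t=0$ of size $O(\|K\|_1\|a(0,\cdot)\|_\infty)$. Now (4.7) proves (a).

*Step 4: proof of (b).* Here it is essential that the index $r=1$ is absent from (4.2). We claim that an integral curve of $u_r$, $r\ge2$, spends time $O(h)$ in the support of $K$.

Suppose it is there at time $t_0$. It is then within $Ch$ of $\bar\gamma(t_0)$, and by (A1) its velocity relative to $\bar\gamma$ has norm at least $c$. This relative velocity is Lipschitz in time. On a window of fixed length around $t_0$, the distance between the two curves at time $t$ is thus at least $c|t-t_0|/2-Ch$. A bounded number of windows covers all visits, which proves the claim.

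It follows that $|g_r^0|+h|\nabla_yg_r^0|\lesssim h^{-1}$. The equation $-u_r\cdot\nabla g_r^0=\Lambda_r^TK$ gives $|\partial_tg_r^0|\lesssim h^{-2}$.

The support of $K$ is covered by $O(|I|/h)$ balls of radius $Ch$. The integral curves through one such ball fill a volume $O(h^2)$. So $g^0$ is supported on a set of volume $O(h|I|)$. By (4.10) and (4.13),
$$
\|\Gamma_K\|_m\lesssim\|K\|_m+h^{-1}\|g^0\|_m+\|\nabla g^0\|_m\lesssim h^{-2}(h|I|)^{1/m}.
$$
This is (b) with $d_*=3$. ∎

### 4.3 Proofs of Theorems

#### 4.3.1 Proof of Theorem 1

Let $e(t)=\max_y|a(t,y)|$ and $\eta=e(0)+\|\Delta\|_{C^1}$. By (4.2) and (4.7), there is $c_0>0$ such that
$$
|a|\lesssim|\Delta|+\sum_{r\ge2}|\Lambda_rz_r|\qquad\text{wherever }|a|\le c_0 .
$$
Lemma 3 with $A=\nabla a$, the product rule and (4.7) give
$$
|u_r\cdot\nabla z_r|\lesssim|\nabla E|+|a|\lesssim|\nabla\Delta|+|a| .
$$
Integrate along the curves of $u_r$ from the entry face. On any interval $[0,t_1]$ where $e\le c_0$, we obtain $e(t)\le C\eta+C\int_0^te$. Gronwall's inequality gives $e\le C_1\eta$ there, with $C_1\ge1$.

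If $C_1\eta<c_0$, continuity extends this bound to $[0,1]$. Otherwise the claim follows from the boundedness of $a$. ∎

#### 4.3.2 Proof of Theorem 2

**Lower bounds.** Under (A3), the Kullback–Leibler divergence between the sample laws under $V^0$ and $V^1$ is at most $Cn\|D_{V^1}-D_{V^0}\|_2^2$. If it is at most $K_0$, every test has maximal error probability at least $e^{-K_0}/4$ (Tsybakov, 2009, Theorem 2.2). The minimax risk is then at least a constant times the distance between the two fibers.

Apply Lemma 1 to (P1) with $h=n^{-1/(2s+2)}$, to (P2) with $h=n^{-1/(2s+3)}$, and to (P3). This gives the three lower bounds. Without (A2), use (P4) for $R>M/2$. All risks are bounded because the fibers are bounded.

**Upper bounds.** Let $R\le M$ and set
$$
h=n^{-1/(2s+d_*)},\qquad\psi_n=h^s,\qquad h_0=n^{-1/(2s+4)},\qquad\delta_n=h_0^s\sqrt{\log n}.
$$
For $s\ge2$ we have $\frac{2s-1}{2s+4}>\frac s{2s+2}$ and $\frac s{2s+4}>\frac{s-1}{2s+2}$. Therefore
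$$
\delta_n^{2-1/s}+h\delta_n\lesssim\psi_n\lesssim\delta_n. \tag{4.15}
$$

Let $\mathcal V_0$ consist of the members of $\mathcal V$ whose entry fluxes are within $\psi_n$ of the supplied ones. It contains the true $V$. We use one-step corrections with sample splitting, a classical device (see Bickel, 1982). Split the sample into four parts of size $\lfloor n/4\rfloor$.

Let $\tilde D_i$ be the tensor with entries $(B^TB)^{-1}B^TY_i$. For fixed $W$ and $\Gamma$, the variables
$$
T_i(\Gamma)=\Gamma(X_i)\cdot\big(\tilde D_i-D_W(X_i)\big)
$$
satisfy
$$
\mathbb ET_i(\Gamma)=\langle\Gamma,\Delta\rangle,\qquad\mathbb E|T_i(\Gamma)|^m\lesssim\|\Gamma\|_m^m,\quad m=2,4. \tag{4.16}
$$

From $\lfloor n/4\rfloor$ i.i.d. variables of variance at most $\varsigma^2$, the median-of-means estimator recovers the mean within $C\varsigma\sqrt{\log n/n}$ with probability at least $1-n^{-5}$ (Lugosi and Mendelson, 2019). We apply it coordinatewise at the $O(n^3)$ points of a grid of mesh $1/n$. To *fit* grid values means to minimize the largest deviation on the grid over $\mathcal V_0$, up to $1/n$. Choosing from a countable dense subset makes this measurable. The bounds in Steps 1 and 2 hold together with probability $1-O(n^{-2})$.

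*Step 1: a first pilot.* On the first part, estimate $D_V(x)$ by the median of means of $\mathsf k_x(X_i)\tilde D_i$, with bandwidth $h_0$. The error is $O(h_0^s+h_0^{-3/2}\sqrt{\log n/n})=O(\delta_n)$. Choose $W$ so that $D_W$ fits these values.

Since $V$ is a candidate, $\|\Delta\|_\infty\lesssim\delta_n$. Interpolation gives $\|\Delta\|_{C^1}\lesssim\delta_n^{1/2}$. By Theorem 1, $\|V-W\|_\infty\lesssim\delta_n^{1/2}$.

*Step 2: two corrections.* Condition on $W$, and use Lemma 4 with bandwidth $h_0$. Let $K$ be $\mathsf k_x$ times a coordinate vector of $\mathbb R^{3R}$. Part (b), applied to $h_0K$ with $|I|=h_0$, gives $\|\Gamma_K\|_2\lesssim h_0^{-2}$.

On a fresh part of the sample, add the median of means of $T_i(\Gamma_K)$ to the corresponding coordinate of $W(x)$. Let $W'$ fit the resulting values. By (4.8), (4.16) and Lemma 4(a),
$$
\|V-W'\|_\infty\lesssim h_0^s+h_0^{-2}\sqrt{\log n/n}+\psi_n+\|V-W\|_\infty^{2-1/s}\lesssim\delta_n+\|V-W\|_\infty^{3/2}.
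$$
Using the second part gives error $O(\delta_n^{3/4})$. Repeating with the third gives $O(\delta_n)$. Call the result $W$ again.

*Step 3: the fiber.* Condition on $W$, and let $\bar\gamma=\gamma_W$. Gronwall's inequality gives $\|\gamma_V-\bar\gamma\|_\infty\lesssim\|a\|_\infty$. Since $\nabla u_1$ is Lipschitz,
$$
(\gamma_V-\bar\gamma)'=\nabla u_1(\bar\gamma)(\gamma_V-\bar\gamma)+U'(W_1(\bar\gamma))a_1(\bar\gamma)+O(\|a\|_\infty\|a\|_{C^1}).
$$
Let $\Psi'=\nabla u_1(\bar\gamma)\Psi$ with $\Psi(0)$ the identity, and put $\Theta=\Psi^{-1}U'(W_1(\bar\gamma))$. Then
$$
\gamma_V(t)=\bar\gamma(t)+\Psi(t)Z([0,t])+O(\|a\|_\infty^{2-1/s}),\qquad Z(I)=\int_I\Theta(t')a_1(\bar\gamma(t'))\,dt'. \tag{4.17}
$$

Treat each coordinate of $Z$ separately, and let $\Theta_j$ be the corresponding row. Define $K_I=\int_I\Theta_j(t')^T\mathsf k_{\bar\gamma(t')}\,dt'$, with bandwidth $h$, placed in the first of the $R$ components. By (4.8), $Z_j(I)=\langle K_I,a\rangle+O(h^s)$. The first coordinate of $\bar\gamma(t')$ is $t'$, so
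$$
\|K_I\|_1\lesssim1,\qquad|K_I|+h|\nabla K_I|\lesssim h^{-2}.
$$

Let $\hat Z_j(I)$ be the average of $T_i(\Gamma_{K_I})$ over the fourth part. By Lemma 4(a), its bias is $O(\psi_n+\|a\|_\infty^{2-1/s})$, uniformly in $I$. Its centered part $\Xi(I)$ is additive in $I$. For $|I|\ge h$, Lemma 4(b) and (4.16) give
$$
\mathbb E\,\Xi(I)^4\lesssim\frac{|I|^2}{n^2h^{2d_*}}+\frac{|I|}{n^3h^{d_*+4}}=\psi_n^4\Big(|I|^2+\frac{|I|}{nh^{4-d_*}}\Big)\lesssim\psi_n^4|I|^2 .
$$
Here we used $\psi_n^2=1/(nh^{d_*})$ and $nh^{5-d_*}\ge1$.

Choose $J$ with $h\le2^{-J}<2h$. Each interval $[0,i2^{-J}]$ is a union of dyadic intervals with at most one of each length. Hence
$$
\mathbb E\max_i|\Xi([0,i2^{-J}])|\lesssim\sum_{l=0}^J\big(2^l\psi_n^44^{-l}\big)^{1/4}\lesssim\psi_n .
$$
Define
$$
\hat\gamma(t)=\bar\gamma(t)+\Psi(t)\hat Z\big([0,2^{-J}\lfloor2^Jt\rfloor]\big).
$$
Rounding $t$ changes $Z$ by $O(h\|a\|_\infty)$. By (4.17),
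$$
\mathbb E\big(\|\hat\gamma-\gamma_V\|_\infty\mid W\big)\lesssim\psi_n+\|a\|_\infty^{2-1/s}+h\|a\|_\infty .
$$
The right side is always bounded. By Step 2 and (4.15), it is $O(\psi_n)$ with probability $1-O(n^{-2})$. This proves the upper bounds.

When $R\le M/2$, we have $\Lambda_r=0$ for $r\ge2$, so neither Theorem 1 nor Lemma 4 needs (A2). The first upper bound therefore holds without it. ∎

#### 4.3.3 Proof of Theorem 3

Let $\kappa_r=(\nabla v_r)v_r$, which is orthogonal to $v_r$. Conservation gives the momentum identity familiar from steady fluid flow:
$$
\operatorname{div}D=\lambda_1\kappa_1+\lambda_2\kappa_2. \tag{4.18}
$$

(a) By symmetry, take $\gamma'=v_1$. Then
$$
D\mathbf n=\lambda_2(v_2\cdot\mathbf n)v_2,\qquad\sigma=\lambda_1\lambda_2(v_2\cdot\mathbf n)^2,\qquad v_2\cdot\kappa_1=(v_2\cdot\mathbf n)(\mathbf n\cdot\kappa_1).
$$
By (4.18), $\mathbf n^TD\operatorname{div}D=\sigma\,\mathbf n\cdot\kappa_1$. This is the $\mathbf n$-component of (2.1). Differentiating $\gamma'\cdot\nu=0$ gives the $\nu$-component, and the tangential component is zero.

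(b) Put $\eta=\|D-\tilde D\|_{C^1}$. Along $\gamma$, put $d=\tilde v_1-v_1$, $e=|d|$ and $g=d\cdot v_2$. Conservation gives $\lambda_1'=-\lambda_1\operatorname{div}v_1$ along $\gamma$, so $\lambda_1\ge c$ there.

Work at a point where $e+\eta$ is below a small constant. Then $|v_1\times\tilde v_2|\ge1/(2L)$, and
$$
(\tilde\lambda_1-\lambda_1)v_1v_1^T+\tilde\lambda_2\tilde v_2\tilde v_2^T-\lambda_2v_2v_2^T=O(e+\eta).
$$
Apply this matrix to the component of $\tilde v_2$ orthogonal to $v_1$, and take the cross product with $v_2$. This gives the first bound below. Applying it next to the component of $v_1$ orthogonal to $v_2$ gives the second:
$$
\tilde\lambda_2|\tilde v_2\times v_2|\lesssim e+\eta,\qquad|\tilde\lambda_1-\lambda_1|\lesssim e+\eta. \tag{4.19}
$$
In particular, $\tilde\lambda_1$ is bounded below.

Let $\nu=v_1\times v_2/|v_1\times v_2|$. Then $\tilde D\nu=O(\eta)$, and the cross product with $\tilde v_2$ gives $|d\cdot\nu|\lesssim\eta$. Also $|d\cdot v_1|=e^2/2$. The basis $v_1,v_2,\nu$ is uniformly nondegenerate, so
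$$
e\lesssim|g|+\eta. \tag{4.20}
$$

Subtract the two versions of (4.18) and take the inner product with $v_2$:
$$
v_2\cdot(\tilde\lambda_1\tilde\kappa_1-\lambda_1\kappa_1)=-\tilde\lambda_2\,v_2\cdot\tilde\kappa_2+O(\eta).
$$
Since $\tilde\kappa_2\perp\tilde v_2$, we have $|v_2\cdot\tilde\kappa_2|\lesssim|\tilde v_2\times v_2|$. By (4.19), it follows that $|v_2\cdot(\tilde\kappa_1-\kappa_1)|\lesssim e+\eta$. Along $\gamma$,
$$
g'=v_2\cdot(\tilde\kappa_1-\kappa_1)+O(e),
$$
so (4.20) gives $|g'|\lesssim|g|+\eta$.

Gronwall's inequality and the continuity argument of Theorem 1 yield $\sup e\lesssim e(0)+\eta$. Since $|\tilde\gamma'-\gamma'|\le C|\tilde\gamma-\gamma|+e$, a second application of Gronwall's inequality gives the stated bound.

Finally, if both second densities vanish at $x_0$, then $\lambda_1v_1v_1^T-\tilde\lambda_1\tilde v_1\tilde v_1^T=O(\eta)$ there. Hence $|v_1\times\tilde v_1|\lesssim\eta$ at $x_0$, and the sign condition gives $e(0)\lesssim\eta$. ∎
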